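# An Asymptotically Sharp Step Size for EM-ML Reconstruction with Reduced Processor Communications

Claude

*Autonomous unpublished manuscript*

## Abstract

The relaxed EM-ML iteration for Positron Emission Tomography (PET) can be run on $N\ge2$ processors, each updating its own pixels using values of the other pixels that are up to $\tau$ iterations old. Olesen's convergence result for this iteration assumes that the computed projections stay away from zero, and its step size depends on an unknown Lipschitz constant. We remove both restrictions. For all data and every positive initial image, the likelihood converges to its maximum if every processor updates infinitely often and the step size $0<\gamma\le1$ satisfies
$$\gamma\tau\Big(4+\frac{N-1}{\log N}\Big)<1 .$$
If the time between updates is also bounded, the images converge and the log-likelihood error is $O(1/k^2)$. In the worst case over data and schedules, the condition is asymptotically sharp: the threshold for convergence is $(1+o(1))\log N/(N\tau)$ as $N$ and $\tau$ both tend to infinity. If the multipliers are clipped at 7, then $\gamma\tau<1/6$ suffices for every $N$.

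# Chapter 1. Introduction and Overview

## 1.1 PET and the EM-ML Algorithm

A PET scanner records counts $n_d^*$ in detector tubes $d=1,\dots,D$. From them one estimates emission intensities $\lambda_b\ge0$ in pixels $b=1,\dots,B$. Let $p_{bd}$ be the probability that tube $d$ records an emission from pixel $b$. The projection of an image $\lambda$ is the vector $\lambda^*$ with entries $\lambda_d^*=\sum_b\lambda_bp_{bd}$. Up to a constant, the negative Poisson log-likelihood is the convex function
$$\ell(\lambda)=\sum_b\lambda_b-\sum_d n_d^*\log\lambda_d^* .$$
We omit tubes with no counts, so that $n_d^*>0$, and scale the data so that $\sum_dn_d^*=1$. The remaining matrix $P=\{p_{bd}\}$ is nonnegative and is taken to have no zero row or column. We make no assumption on its rank, and the equations $\lambda^*=n^*$ need not have a solution.

The gradient is $\nabla_b\ell=1-M_b$, where
$$M_b(\lambda)=\sum_d\frac{n_d^*p_{bd}}{\lambda_d^*}$$
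is the *multiplier* of pixel $b$. The EM-ML algorithm of Shepp and Vardi [13] and Lange and Carson [8] is $\lambda_b^{k+1}=\lambda_b^kM_b(\lambda^k)$. It converges to a minimizer of $\ell$ from any positive image [15]. Write $\widehat\ell=\min\ell$. Zhao [16] shows that $\ell(\lambda^k)-\widehat\ell\le\log B/(k+1)$ from the uniform image $\lambda_b^0=1/B$.

## 1.2 Reduced Communications

Computing several iterations between exchanges of data is proposed in [10] and analyzed by Olesen [9]. We use the model of [9, Section 3.1]. The pixels are divided into blocks $B_1,\dots,B_N$ with $N\ge2$, and processor $\mathcal P_i$ owns $B_i$. At time $k$ it holds a possibly outdated copy $\lambda^{ik}$ of the image. Given $\lambda^0>0$ and $0<\gamma\le1$, the iteration for $b\in B_i$ is
$$\lambda_b^{k+1}=\lambda_b^k(1-\gamma+\gamma m_b^k),\qquad
m_b^k=\begin{cases}M_b(\lambda^{ik})&\text{if $\mathcal P_i$ updates at time $k$,}\\ 1&\text{otherwise.}\end{cases}\tag{1}$$
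For $t<0$ we put $\lambda^t=\lambda^0$ and $m_b^t=1$. A schedule is *admissible with delay $\tau$* if:

(i) Block $i$ of $\lambda^{ik}$ is current. Each other block $j$ equals block $j$ of $\lambda^t$ for some $t\in[k-\tau,k]$, which may depend on $i$, $j$ and $k$.

(ii) Every processor updates infinitely often.

The schedule has *update gap $\mathcal B$* if every processor updates at least once in any $\mathcal B$ consecutive times. We also study the *clipped* iteration, in which $M_b(\lambda^{ik})$ is replaced by $\min\{M_b(\lambda^{ik}),U\}$ for a fixed $U\in(1,7]$.

The closest earlier result is [9, Proposition 3.2.4], which builds on Bertsekas and Tsitsiklis [3]. With one bound $\mathcal B$ for both the delay and the update gap, it gives convergence of (1) for
$$\gamma<\frac1{K_1(1+\mathcal B+B\mathcal B)} .$$
It assumes that every $\lambda^{ik}$ lies in a set $S_\alpha=\{\lambda\ge0:\lambda_d^*\ge\alpha\text{ for all }d\}$ with $\alpha>0$. The number $K_1$ is the unknown Lipschitz constant of $\nabla\ell$ on that set. The proof also uses an exact fit $\lambda^*=n^*$ at the optimum, which noisy data generally do not allow.

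Later work treats related settings. Sun, Hannah and Yin [14] obtain step sizes of order $1/\tau$ for asynchronous coordinate descent, again in units of an inverse Lipschitz constant. Chraibi *et al.* [4] dispense with Lipschitz gradients and allow unbounded delays, but for a different algorithm, which divides the terms of the objective among workers and takes a Bregman step on a central machine. Kolumbus, Levy and Nisan [7] analyze a multiplicative iteration for Fisher markets with asynchronous updates but current information. Erickson and Johansson [5] use clipping to make asynchronous stochastic gradient descent robust to delays. We know of no earlier step size for (1) with delays that is valid for all data.

## 1.3 Objectives and Overview

Our step size condition is
$$\theta:=(\kappa+4)\gamma\tau<1,\qquad
\kappa=\begin{cases}(N-1)/\log N&\text{for iteration (1),}\\ 2&\text{for the clipped iteration.}\end{cases}\tag{2}$$
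Logarithms are natural. We prove the following results.

1. **Convergence.** Under (2), $\ell(\lambda^k)\to\widehat\ell$ for all data and every admissible schedule (Proposition 3.2.2). Membership in a set $S_\alpha$ becomes a conclusion.

2. **Rates.** If there is also a finite update gap, the images converge to a minimizer and $\ell(\lambda^k)-\widehat\ell=O(1/k^2)$, with a constant depending on the run (Proposition 3.3.2). For the unclipped iteration with all processors updating at all times, we give an explicit error bound as well (Proposition 3.3.3).

3. **Sharpness.** For large $N$, iteration (1) can fail at $\gamma=(2+\epsilon)\log N/(N\tau)$, whatever the delay $\tau\ge1$. If $\tau$ is also large, it can fail at $\gamma=(1+\epsilon)\log N/(N\tau)$ (Proposition 4.2.1). For the clipped iteration with $N\ge3$, the order $1/\tau$ is optimal (Proposition 4.3.1).

For example, take a $128\times128$ image and 8 processors that synchronize every 8 iterations, so that $\tau=7$. The bound in [9] is about $7.6\times10^{-6}/K_1$. Condition (2) allows $\gamma=0.019$ for every scanner, sinogram and image size.

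# Chapter 2. Descent with Outdated Data

## 2.1 Introduction

The multipliers have no bound that is independent of the data, so we avoid Lipschitz estimates. Instead we split the change in $\ell$ into one term per tube. In each tube, the loss caused by outdated values is charged to gains made during the last $\tau$ iterations.

Throughout Chapters 2 and 3 the schedule is admissible and (2) holds. Statements cover both the clipped and the unclipped iteration unless we say otherwise. We write $\delta=\gamma\tau$, so that $\delta<1/5$, and $\Delta_k=\ell(\lambda^k)-\widehat\ell$.

## 2.2 Basic Properties and Definitions

Fix a tube $d$, which we suppress in the notation. Put
$$y_k=\lambda_d^{*k},\qquad w_b=\frac{\lambda_b^kp_{bd}}{y_k},\qquad r_b=\frac{y_k}{\lambda_d^{*ik}}\quad(b\in B_i),$$
where $\lambda^{*ik}$ is the projection of $\lambda^{ik}$. The weights $w_b$ sum to 1. We omit the time $k$ from $w_b$, $r_b$ and $m_b$. With $x_+=\max\{x,0\}$, define
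$$a_k=\sum_bw_b(m_b-1)_+,\qquad u_k=\sum_bw_b(1-1/m_b)_+,$$
$$c_k=\sum_bw_b(1-m_b)_+,\qquad v_k=\sum_bw_b(1/m_b-1)_+,\qquad h_k=v_k-c_k .$$
Then $u_k,c_k\in[0,1)$ and $y_{k+1}=y_k(1+\gamma a_k-\gamma c_k)$. The *gains* are
$$E_k^+=\log(1+\gamma a_k)-\gamma u_k,\qquad E_k^-=\log(1-\gamma c_k)+\gamma v_k,\qquad E_k=E_k^++E_k^- .$$
The symbol $\sum_t$ without limits denotes a sum over $k-\tau\le t\le k-1$.

**Proposition 2.2.1** *The following hold.*

(a) $E_k^+\ge\gamma u_k^2/2$.

(b) $h_k\ge c_kv_k\ge c_k^2$ *and* $E_k^-\ge\gamma(1-\gamma/2)h_k$.

(c) $\gamma\sum_bw_b(\log m_b-1+1/m_b)\le E_k\le\gamma\sum_bw_b(m_b-1)^2/m_b$.

*Proof.* Drop the index $k$. Jensen's inequality for $x\mapsto1/x$, applied to $\max\{m_b,1\}$ and to $\min\{m_b,1\}$, gives
$$(1+a)(1-u)\ge1,\qquad(1+v)(1-c)\ge1 .$$
By concavity, $\log(1+\gamma x)\ge\gamma\log(1+x)$ for $x>-1$. Hence $E^+\ge\gamma(-\log(1-u)-u)\ge\gamma u^2/2$, which is (a).

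The second displayed inequality gives $h\ge cv\ge c^2/(1-c)$. Since $\log(1-x)\ge-x-x^2/(2(1-x))$ on $[0,1)$,
$$E^-\ge\gamma h-\frac{\gamma^2c^2}{2(1-c)}\ge\gamma(1-\gamma/2)h .$$
This is (b).

For (c), note that $u-v=\sum_bw_b(1-1/m_b)$. The upper bound follows from $\log(1+x)\le x$. The lower bound follows from
$$\log(1+\gamma a)+\log(1-\gamma c)\ge\gamma\log(1+a)+\gamma\log(1-c)\ge\gamma\sum_bw_b\log m_b,$$
where the last step applies Jensen's inequality to each logarithm. □

**Proposition 2.2.2** *The following hold.*

(a) $\lambda_d^{*ik}\ge(1-\delta)y_{k-\tau}$ *for every $i$.*

(b) $1/r_b-1\le\frac{\gamma}{1-\delta}\sum_tc_t$ *for every $b$.*

(c) *If $\chi_b\in[0,1]$ and $\bar\chi=\sum_bw_b\chi_b$, then*
$$\sum_bw_b(r_b-1)_+\chi_b\le\frac1{1-2\delta}\Big(\gamma\bar\chi\sum_tu_t+\kappa\sum_tE_t^+\Big).$$

*Proof.* Over at most $\tau$ steps, a pixel is multiplied by at least $(1-\gamma)^\tau\ge1-\delta$. This gives (a), and also $y_t\le y_k/(1-\delta)$ for $k-\tau\le t\le k$. At time $t$, the decreasing pixels remove $\gamma c_ty_t$ from the tube and the increasing pixels add $\gamma a_ty_t$. Therefore
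$$-\gamma\sum_tc_ty_t\le y_k-\lambda_d^{*ik}\le\gamma\sum_ta_ty_t .$$
The left inequality gives (b).

For (c), put $A=\gamma\sum_tu_t\le\delta$ and $G=\sum_tE_t^+\ge0$. Then $\prod_t(1+\gamma a_t)=e^{A+G}$. Since $y_{t+1}\le y_t(1+\gamma a_t)$, telescoping gives $\gamma\sum_ta_ty_t\le y_{k-\tau}(e^{A+G}-1)$. By (a),
$$r_b-1\le\frac{e^{A+G}-1}{1-\delta}\le\frac{e^\delta(A+e^G-1)}{1-\delta}\le\frac{A+e^G-1}{1-2\delta}.$$
So the left side of (c) is at most $(A\bar\chi+e^G-1)/(1-2\delta)$. This proves (c) whenever $e^G-1\le\kappa G$.

For the clipped iteration, $G\le\gamma\sum_ta_t\le6\delta<1$, so $e^G-1\le2G$ as required. For the unclipped iteration, convexity gives $e^G-1\le\kappa G$ when $G\le\log N$.

It remains to treat the unclipped iteration with $G>\log N$. Let $w_{[i]}=\sum_{b\in B_i}w_b$. Each processor knows its own pixels, so $\sum_{b\in B_i}w_br_b\le1$. As $r_b$ is constant on each block,
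$$\sum_bw_b(r_b-1)_+\le\sum_i(1-w_{[i]})=N-1<\kappa G .$$
This proves (c) in the last case. □

## 2.3 A Monotonic Sequence

Let $\mathcal E_k\ge0$ be the average of $E_k$ over the tubes, with weights $n_d^*$. Define
$$\Phi_k=\Delta_k+\omega\sum_{j=1}^\tau(\tau+1-j)\mathcal E_{k-j},\qquad
\omega=\frac{\gamma(\kappa+1)}{1-2\delta},\qquad\sigma=\frac{1-\theta}{1-2\delta}.$$
Adding a triangularly weighted history to the objective is a known device. In [14] the history consists of squared step lengths; here it consists of the gains.

**Proposition 2.3.1** *We have $\Phi_0=\Delta_0$ and $\Phi_{k+1}\le\Phi_k-\sigma\mathcal E_k$ for all $k\ge0$. Hence $\ell(\lambda^k)\le\ell(\lambda^0)$ and $\sum_{k\ge0}\mathcal E_k\le\Delta_0/\sigma$.*

*Proof.* For $b\in B_i$, the number $m_b$ lies between 1 and $M_b(\lambda^{ik})$. Thus $m_b-1\le M_b(\lambda^{ik})(1-1/m_b)$. Also $\lambda_b^kM_b(\lambda^{ik})=\sum_dn_d^*w_br_b$. It follows that
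$$\Delta_{k+1}-\Delta_k\le\sum_dn_d^*\Big[\gamma\sum_bw_br_b(1-1/m_b)-\log(1+\gamma a_k-\gamma c_k)\Big].$$
Since $1+\gamma a_k-\gamma c_k\ge(1+\gamma a_k)(1-\gamma c_k)$, the bracket is at most $-E_k+R^++R^-$, where
$$R^+=\gamma\sum_bw_b(r_b-1)_+(1-1/m_b)_+,\qquad R^-=\gamma\sum_bw_b(1-r_b)_+(1/m_b-1)_+ .$$
Both terms vanish if $\tau=0$. In bounding them we may therefore assume $\gamma\le\delta$.

By Proposition 2.2.1(a), $\gamma u_ku_t\le E_k^++E_t^+$. Proposition 2.2.2(c) with $\chi_b=(1-1/m_b)_+$ then gives
$$R^+\le\frac\gamma{1-2\delta}\Big(\tau E_k^++(\kappa+1)\sum_tE_t^+\Big).$$

Next we claim $c_tv_k\le h_t+h_k$. If $c_t\le c_k$, then $c_tv_k\le c_kv_k\le h_k$. Otherwise $c_tv_k=c_tc_k+c_th_k\le c_t^2+h_k\le h_t+h_k$. Now use $1-r_b\le1/r_b-1$, Proposition 2.2.2(b), and the bound $\gamma h_t\le E_t^-/(1-\delta)$ from Proposition 2.2.1(b):
$$R^-\le\frac{\gamma^2}{1-\delta}\sum_tc_tv_k\le\frac\gamma{1-2\delta}\Big(\tau E_k^-+\sum_tE_t^-\Big).$$

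Averaging over the tubes, we obtain
$$\Delta_{k+1}-\Delta_k\le-\Big(1-\frac\delta{1-2\delta}\Big)\mathcal E_k+\omega\sum_t\mathcal E_t .$$
The history term in $\Phi_k$ changes by $\omega\tau\mathcal E_k-\omega\sum_t\mathcal E_t$. The result follows because $1-\delta/(1-2\delta)-\omega\tau=\sigma$. □

# Chapter 3. Convergence with Reduced Communications

## 3.1 Introduction

We now deduce optimality and rates. In this chapter $C$ denotes positive constants that may depend on the problem and the run, but not on $k$. They play no part in the choice of $\gamma$.

The set $\mathcal K=\{\lambda\ge0:\ell(\lambda)\le\ell(\lambda^0)\}$ is compact, and all projections are bounded away from zero on it. By Proposition 2.3.1 it contains every $\lambda^k$. By Proposition 2.2.2(a), all iterates and all copies $\lambda^{ik}$ therefore lie in a bounded subset of some $S_\alpha$. On that subset each $M_b$ is a Lipschitz function of the projection and lies between two positive constants.

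Put $s_k=\|\sqrt{\lambda^{k+1}}-\sqrt{\lambda^k}\|_2$, with square roots taken by component. Since $\sum_dn_d^*w_b=\lambda_b^kM_b(\lambda^k)$, Proposition 2.2.1(c) shows that $\mathcal E_k$ lies between constant multiples of $\sum_b\lambda_b^k(m_b^k-1)^2$. The same is true of $s_k^2$. Hence
$$s_k^2\le C\mathcal E_k\le C(\Phi_k-\Phi_{k+1}),\qquad s_k\to0 .\tag{3}$$
If $b\in B_i$ is updated at time $k$, then $|M_b(\lambda^{ik})-1|\le C|m_b^k-1|$ and $\|\lambda^{ik}-\lambda^k\|\le C\sum_ts_t$. For such $b$ and $k$,
$$\sqrt{\lambda_b^k}\,|\nabla_b\ell(\lambda^k)|\le C\sum_{t=k-\tau}^ks_t .\tag{4}$$

## 3.2 Sequence Convergence

The next proof combines two classical arguments: finiteness of the set of stationary candidates, as in [8], and induction on the number of participating operators, as in Amemiya and Ando [1].

**Proposition 3.2.1** *The projections $\lambda^{*k}$ converge.*

*Proof.* We prove the following claim by induction on $n$. Let $[k_j,k_j')$ be time intervals with $k_j\to\infty$, in each of which at most $n$ processors update. Then $\lambda^{*k_j'}-\lambda^{*k_j}\to0$. The case $n=0$ is trivial, and the case $n=N$ says that the projections form a Cauchy sequence.

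Assume the claim for $n-1$, and suppose that it fails for $n$. Pass to a subsequence on which the differences stay away from zero. We may assume that the same set $I$ of exactly $n$ processors updates in every interval. The pixels outside $I$ are constant during each interval, and we may assume that they converge as $j\to\infty$.

Cut each interval into successive *sweeps*, each ending as soon as all members of $I$ have updated in it, and a remainder. A sweep without its last step involves fewer than $n$ processors, and so does the remainder. By the induction hypothesis and (3), the projection varies by $o(1)$ within each piece, uniformly as $j\to\infty$.

For a pixel $b$ owned by a member of $I$, apply (4) at its last update in a sweep. The pixel changes by $o(1)$ at that update and not again before the sweep ends. The gradient depends only on the projection. Thus $\lambda_b\nabla_b\ell(\lambda)=o(1)$ at the ends of all sweeps, uniformly.

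Let $\bar\lambda$ be any limit of images at ends of sweeps, as $j\to\infty$. By convexity, $\bar\lambda$ minimizes $\ell$ among the images that agree with it outside $I$ and vanish wherever it vanishes. The values outside $I$ are fixed, so there are finitely many such minimization problems. In each of them all minimizers have the same projection, because $-\log$ is strictly convex.

The projections at ends of sweeps therefore lie within $o(1)$ of a fixed finite set. Consecutive ones differ by $o(1)$, so within one interval they all lie near the same point. Hence $\lambda^{*k_j'}-\lambda^{*k_j}\to0$, a contradiction. □

**Proposition 3.2.2** *Under (2), for every admissible schedule, $\ell(\lambda^k)\to\widehat\ell$ and every limit point of $\{\lambda^k\}$ minimizes $\ell$.*

*Proof.* By Proposition 3.2.1 and (3), $M_b(\lambda^k)$ and $M_b(\lambda^{ik})$ have a common limit $\bar M_b$. Pixel $b$ is updated infinitely often. If $\bar M_b>1$, then $\lambda_b^k\to\infty$, which is impossible in $\mathcal K$. If $\bar M_b<1$, then $\lambda_b^k\to0$. So every limit point satisfies the optimality conditions $\nabla_b\ell\ge0$ and $\lambda_b\nabla_b\ell=0$. Compactness of $\mathcal K$ gives $\Delta_k\to0$. □

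## 3.3 Rate of Convergence

Let $\widehat\Lambda$ be the compact set of minimizers, and put $g(\lambda)^2=\sum_b\lambda_b\nabla_b\ell(\lambda)^2$. The next proposition is a Łojasiewicz inequality with exponent $3/4$ in the variables $\sqrt\lambda$. This exponent is known from [11, 12], and we include a short proof of the form we need. We use Hoffman's bound [6]: the distance from a point to the solution set of a fixed feasible system of linear equations and inequalities is at most a constant times the amount by which the point violates the system.

**Proposition 3.3.1** *For all $\lambda\ge0$ sufficiently close to $\widehat\Lambda$, we have $\ell(\lambda)-\widehat\ell\le Cg(\lambda)^{4/3}$.*

*Proof.* All minimizers have the same projection $\widehat\lambda^*$ and hence the same gradient $\widehat\nabla\ge0$. Direct expansion gives
$$\Delta:=\ell(\lambda)-\widehat\ell=\widehat\nabla^T\lambda+\sum_dn_d^*\Big(\frac{\lambda_d^*}{\widehat\lambda_d^*}-1-\log\frac{\lambda_d^*}{\widehat\lambda_d^*}\Big).$$
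Thus $\widehat\Lambda=\{\lambda\ge0:\lambda^*=\widehat\lambda^*,\ \widehat\nabla^T\lambda=0\}$, and a nearby $\lambda\ge0$ violates these equations by at most $C\sqrt\Delta$.

Put $\eta=g(\lambda)^{2/3}$ and $Z=\{b:\lambda_b\le\eta\}$. If no minimizer vanishes on a given index set, then the sum of those coordinates has a positive minimum on $\widehat\Lambda$. There are finitely many index sets, and $\eta\to0$ as $\lambda$ approaches $\widehat\Lambda$. So for $\lambda$ close enough, some minimizer vanishes on $Z$. Hoffman's bound gives such a minimizer $\lambda'$ with $\|\lambda-\lambda'\|\le C(\sqrt\Delta+\eta)$.

For $b\notin Z$ we have $|\nabla_b\ell(\lambda)|\le\eta$. For $b\in Z$ we have $\lambda_b|\nabla_b\ell(\lambda)|\le\sqrt\eta\,g(\lambda)=\eta^2$. By convexity,
$$\Delta\le\nabla\ell(\lambda)^T(\lambda-\lambda')\le C\eta^2+C\eta\sqrt\Delta .$$
Hence $\Delta\le C\eta^2$. □

The passage from such an inequality to a rate follows the usual pattern (cf. [2]).

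**Proposition 3.3.2** *Suppose that (2) holds and that the admissible schedule has a finite update gap $\mathcal B$. Then $\lambda^k$ converges to a minimizer and $\ell(\lambda^k)-\widehat\ell=O(1/k^2)$.*

*Proof.* Every pixel is updated at some time in $[k,k+\mathcal B)$. On $\mathcal K$, the function $\sqrt{\lambda_b}\,\nabla_b\ell(\lambda)$ is Lipschitz in $\sqrt\lambda$. So (3) and (4) give
$$g(\lambda^k)^2\le C\sum_{t=k-\tau}^{k+\mathcal B-1}s_t^2\le C(\Phi_{k-\tau}-\Phi_{k+\mathcal B}).$$
The history term in $\Phi_k$ obeys the same final bound. By Propositions 3.2.2 and 3.3.1, for large $k$,
$$\Phi_{k+\mathcal B}\le\Phi_k\le C(\Phi_{k-\tau}-\Phi_{k+\mathcal B})^{2/3}.$$
The nonincreasing sequence $x_j=\Phi_{j(\tau+\mathcal B)}$ thus satisfies $x_{j+1}^{3/2}\le C(x_j-x_{j+1})$ for large $j$. If it reaches zero, the iteration becomes stationary and we are done. Otherwise there are two cases.

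- If $x_{j+1}\ge x_j/2$, then $x_{j+1}^{-1/2}-x_j^{-1/2}\ge\frac12x_j^{-3/2}(x_j-x_{j+1})\ge1/C$.
- If $x_{j+1}<x_j/2$, then $x_{j+1}^{-1/2}-x_j^{-1/2}\ge(\sqrt2-1)x_0^{-1/2}$.

So $x_j^{-1/2}$ grows at least linearly, and $\Delta_k\le\Phi_k=O(1/k^2)$.

By (3) and the Cauchy–Schwarz inequality, $\sum_{k=K}^{2K-1}s_k\le\sqrt{CK\Phi_K}=O(K^{-1/2})$. Summing over $K=1,2,4,\dots$ shows that $\sum_ks_k<\infty$. Hence $\lambda^k$ converges, and its limit is a minimizer by Proposition 3.2.2. □

Periodic synchronization is a case in which all processors update at all times. For such schedules, the Kullback argument of [15, 16] can be combined with Proposition 2.3.1. Fix a minimizer $\widehat\lambda$. It satisfies $\sum_b\widehat\lambda_b=\sum_b\widehat\lambda_bM_b(\widehat\lambda)=1$. Define
$$V_k=\sum_b\widehat\lambda_b\log\frac{\widehat\lambda_b}{\lambda_b^k}+\sum_b\lambda_b^k-1\ \ge0 .$$
For the uniform initial image, $V_0\le\log B$.

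**Proposition 3.3.3** *Suppose that (2) holds, the iteration is unclipped, and all processors update at all times. Then for every $K\ge1$,*
$$\ell(\lambda^K)-\widehat\ell\le\frac{V_0+2(\gamma\tau)^2(1+\log K)}{(1-\theta)\gamma K}.$$

*Proof.* In tube $d$, put $\widehat w_b=\widehat\lambda_bp_{bd}/\widehat\lambda_d^*$. Then $\sum_b\widehat w_b=1$ and $\sum_dn_d^*\widehat w_b=\widehat\lambda_b$. Terms with $\widehat\lambda_b=0$ are omitted from sums weighted by $\widehat w_b$. Jensen's inequality gives $\log(y_0/\widehat\lambda_d^*)\ge\sum_b\widehat w_b\log(\lambda_b^0/\widehat\lambda_b)$, and so $\Delta_0\le V_0$. It also gives
$$\widehat\lambda_b\log(1-\gamma+\gamma m_b)\ge\gamma\widehat\lambda_b\log m_b\ge\gamma\sum_dn_d^*\widehat w_b\log\frac{\widehat\lambda_d^*r_b}{y_k}.$$
Since $\sum_b\lambda_b^km_b=\sum_dn_d^*\sum_bw_br_b$, we obtain
$$V_{k+1}-V_k\le-\gamma\Delta_k+\gamma\sum_dn_d^*\Big[\sum_bw_b(r_b-1)+\sum_b\widehat w_b\log\frac1{r_b}\Big].$$
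By Proposition 2.2.2(b), and (c) with $\chi_b=1$, the bracket is at most $(1-2\delta)^{-1}\sum_t[\gamma(u_t+c_t)+\kappa E_t]$. Proposition 2.2.1 gives $E_t\ge\gamma(u_t^2+c_t^2)/2$, so $\gamma(u_t+c_t)\le2\sqrt{\gamma E_t}$. Average over the tubes and sum over $k<K$:
$$\gamma\sum_{k<K}\Delta_k\le V_0+\frac\delta{1-2\delta}\sum_{k<K}\big(2\sqrt{\gamma\mathcal E_k}+\kappa\mathcal E_k\big).$$
Because $\omega\tau\le1$, we have $\gamma\sum_{k<K}(\Phi_k-\Delta_k)\le\delta\sum_{k<K}\mathcal E_k$. By Proposition 2.3.1, $\sum_{k<K}\Phi_k\ge K\Phi_K+\sigma\sum_{k<K}(k+1)\mathcal E_k$. Therefore
$$\gamma K\Phi_K\le V_0+\frac{\delta(\kappa+1)}{1-2\delta}\sum_{k<K}\mathcal E_k+\sum_{k<K}\Big[\frac{2\delta}{1-2\delta}\sqrt{\gamma\mathcal E_k}-\sigma(k+1)\gamma\mathcal E_k\Big].$$
The middle term is at most $\theta V_0/(1-\theta)$, since $\sum_k\mathcal E_k\le V_0/\sigma$. Each bracket is a quadratic in $\sqrt{\gamma\mathcal E_k}$ with maximum at most $2\delta^2/((1-\theta)(k+1))$. Summing these bounds and using $\Delta_K\le\Phi_K$ completes the proof. □

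# Chapter 4. Limits on the Step Size

## 4.1 Introduction

The factor $N/\log N$ in (2) reflects a real effect. Suppose that a tube with count 1 has a projection near $1/N$, and that most processors try to fill it without hearing from one another. Together they add mass about $\gamma\tau N$, while the logarithmic part of $\ell$ improves by only about $\log N$. Such a *burst* increases $\ell$ once $\gamma\tau N$ exceeds $\log N$.

One burst does not prevent convergence. We therefore add a cyclic *chain* of pixels, each able to displace its predecessor, which brings the system back to its starting position. The notation introduced in this chapter is local to it.

## 4.2 Nonconvergence above the Threshold

**Proposition 4.2.1** *For every $\rho>1$ there are $N_0$ and $\tau_0$, with $\tau_0=1$ if $\rho>2$, such that the following holds for $N\ge N_0$, $\tau\ge\tau_0$ and*
$$\gamma=\frac{\rho\log N}{N\tau}.$$
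*There are a problem with four tubes, positive counts and $\sum_dp_{bd}=1$, and an admissible schedule with delay $\tau$ and a finite update gap, for which iteration (1) from the uniform image has nonconvergent projections. In particular, $\ell(\lambda^k)\not\to\widehat\ell$. If $\tau$ is sufficiently large in terms of $N$ and $\rho$, the update gap can be taken to be $\tau$.*

The last statement covers the setting of [9], in which one number bounds both the delay and the update gap.

*Proof.* **Parameters.** Choose $\nu>0$, $\varepsilon\in(0,1)$ and $\rho'$ with
$$1+\nu<\rho'<(1-\varepsilon)\rho,$$
taking $\nu>1$ if $\rho>2$. Let $t_0=\lfloor1/\nu\rfloor+1$, so that $\nu t_0>1$. Let $\tau_0$ be the least positive integer with $\lceil\varepsilon\tau_0\rceil\ge t_0$. Put
$$L=\log N,\quad\delta=\gamma\tau=\frac{\rho L}N,\quad z_-=N^{-1-\nu},\quad z_+=\rho'L,$$
$$J=\lceil\sqrt N\rceil,\quad q=N-2J,\quad Q=L^2+2 .$$
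We choose $N$ large, then a number $\eta>0$ small, then a number $T$ large. None of these choices depends on $\tau$.

The tubes are numbered $0,1,2,3$ and have counts $(n_0^*,n_1^*,n_2^*,n_3^*)=(T,L^2,1,1)$. Dividing all counts and pixel values by the total count leaves the multipliers unchanged, so we postpone normalization.

**The chain.** We define positive vectors $\beta^j=(\beta_1^j,\beta_2^j)$ for $0\le j\le2J$. Set
$$\beta^0=\beta^{2J}=(N,z_-),\qquad\beta^J=(Q,Q).$$
For $d=1,2$, let $\beta_d^j+z_+$ be a geometric progression for $0\le j\le J$, and let $\beta_d^j+z_-$ be one for $J\le j\le2J$. Put $\zeta_j=z_+$ for $j<J$ and $\zeta_j=z_-$ for $j\ge J$. For $0\le j<2J$ define
$$W_j=\max_{|z/\zeta_j-1|\le2\delta}\ \sum_{d=1}^2n_d^*\frac{\beta_d^j-\beta_d^{j+1}}{\beta_d^{j+1}+z}.$$
The numbers $\Lambda_{jd}=\log[(\beta_d^j+\zeta_j)/(\beta_d^{j+1}+\zeta_j)]$ are $O(L/J)$, and each fraction above equals $(e^{\Lambda_{jd}}-1)(1+O(\delta))$. Hence
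$$W_j=\sum_{d=1}^2n_d^*\Lambda_{jd}+O(L^4/J^2+\delta L^3/J).$$
The logarithms telescope. As $N\to\infty$,
$$\sum_jW_j=\sum_{d=1}^2n_d^*\log\frac{\beta_d^0+z_+}{\beta_d^0+z_-}-(L^2+1)\log\frac{Q+z_+}{Q+z_-}+o(1)=(1+\nu-\rho')L+O(\log L).$$
For large $N$, therefore, $\mu=-\frac1{2J}\sum_jW_j$ is positive. We can then choose real numbers $H_j$, indexed modulo $2J$, with
$$H_{j+1}-H_j=W_j+\mu .\tag{5}$$

**The problem.** Each processor owns one pixel. There are $q$ burst pixels, with detection probabilities $(0,\frac12,\frac12,0)$. They will always have equal values, and we denote their sum by $z$. There are $2J$ chain pixels, with values $T\xi_j$ and probabilities
$$p_{j0}=\frac{1+H_j/T}2,\qquad p_{j1}=\frac{\beta_1^j}{2T},\qquad p_{j2}=\frac{\beta_2^j}{2T},\qquad p_{j3}=1-p_{j0}-p_{j1}-p_{j2}.$$
These are positive for large $T$.

Put $S=\sum_j\xi_j$ and $Y_d=z+\sum_j\xi_j\beta_d^j$ for $d=1,2$, so that $\lambda_d^*=Y_d/2$. With current information, the multiplier of a burst pixel is $L^2/Y_1+1/Y_2$. That of chain pixel $j$ is
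$$M_j=\frac{1+H_j/T}{\sum_l\xi_l(1+H_l/T)}+\frac1T\sum_{d=1}^2\frac{n_d^*\beta_d^j}{Y_d}+\frac{p_{j3}}{T\sum_l\xi_lp_{l3}} .$$
For fixed $N$, uniformly for $\frac12\le S\le2$ and $z\ge0$, this gives
$$M_j=\frac1S+O(1/T),\tag{6}$$
$$T(M_{j+1}-M_j)=\frac{H_{j+1}-H_j}S-\sum_{d=1}^2n_d^*\frac{\beta_d^j-\beta_d^{j+1}}{Y_d}+O(1/T).\tag{7}$$

Chain pixels will always use current information. Suppose that the chain pixels updating at some time make up a fraction $\phi$ of $S$. By (6), the new value of $S-1$ is
$$(1-\gamma\phi)(S-1)+\gamma\phi\,O(1/T).$$
For large $T$, the condition $|S-1|\le\eta$ is thus preserved, whichever chain pixels update.

Say that the chain is *in position $j$* if $|S-1|\le\eta$ and $\eta/4\le\xi_l\le2\eta$ for all $l\ne j$. In that case $\xi_j\ge1-4J\eta$.

**Advancing the chain.** Suppose that the chain is in position $j$ and $|z/\zeta_j-1|\le2\delta$. Let only chain pixels $j$ and $j+1$ update.

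Throughout, $Y_d$ is within $O(\eta)$ of the interval with endpoints $\beta_d^j+z$ and $\beta_d^{j+1}+z$. On that interval, $(\beta_d^j-\beta_d^{j+1})/Y$ is largest at $Y=\beta_d^{j+1}+z$, whatever the sign of the numerator. By (5) and (7), for small $\eta$ and large $T$,
$$M_{j+1}-M_j\ge\frac\mu{4T}.$$
Since $M_j\le2$, the ratio $\xi_{j+1}/\xi_j$ grows by a factor of at least $1+\gamma\mu/(8T)$ per step. Stop when $\xi_j$ first falls to $\eta$ or below. Then $\eta/2\le\xi_j\le\eta$, and the chain is in position $j+1$.

**The burst.** Suppose that the chain is in position 0 and $|z/z_--1|\le2\delta$. For small $\eta$ we have $Y_2\le4z_-$. Let all burst processors update at every step, each using the values that the other pixels had at the start. The delay bound permits $\tau+1$ such steps. We stop as soon as $z\ge z_+$, and we claim that this happens in time.

The common multiplier is at least $1/(4z_-+z/q)$, which exceeds 1 while $z<z_+$. While $z\le Lqz_-$, it is at least $N^{1+\nu}/(L+4)$. For large $N$, each such step multiplies $z$ by at least $1+N^\nu/\tau$. Let $t_1=\lceil\varepsilon\tau\rceil\ge t_0$. Since $\nu t_0>1$, for large $N$,
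$$(1+N^\nu/\tau)^{t_1}\ge(1+\varepsilon N^\nu/t_1)^{t_1}\ge(1+\varepsilon N^\nu/t_0)^{t_0}>2LN .$$
So $z>Lqz_-$ after at most $t_1$ steps. From then on, each step with $z<z_+$ adds at least
$$\gamma\Big(\frac q{1+4/L}-z_+\Big)=(1-o(1))\gamma N$$
to $z$. At least $\tau+1-t_1\ge(1-\varepsilon)\tau$ steps remain. They would add $(1-o(1))(1-\varepsilon)\rho L>z_+$, which proves the claim.

One step adds at most $\gamma(L^2+1)$ to each burst pixel, so the final value of $z$ is bounded independently of $\tau$.

**The cycle.** Start in position 0 with $|z/z_--1|\le2\delta$, and repeat the following stages. All stages but the first use current information.

1. Perform a burst.
2. Update the burst pixels until $z\le z_+$. Their multiplier in this stage is at most $2L^2/N+1/z_+<1/2$.
3. Advance the chain from position 0 to position $J$.
4. Update the burst pixels until $z\le z_-$. Their multiplier in this stage is at most $(L^2+1)/((1-4J\eta)Q)$, which is less than 1 for small $\eta$.
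5. Advance the chain from position $J$ to position 0.

A step multiplies $z$ by at least $1-\gamma\ge1-\delta$. Stage 2 thus ends with $z/z_+\in[1-\delta,1]$, and stage 4 ends with $z/z_-\in[1-\delta,1]$. So each stage establishes the conditions needed by the next.

The bounds on the multipliers show that a cycle lasts at most $C/\gamma$ steps, with $C$ independent of $\tau$. Every processor updates in every cycle, so the update gap is finite. In every cycle $Y_2$ is at most $4z_-$ at one time and at least $z_+$ at another, so the projections do not converge. All minimizers have the same projection, and the sublevel sets of $\ell$ are compact. Hence $\ell(\lambda^k)\not\to\widehat\ell$.

**The initial image.** Choose $\xi_l\in(\eta/2,\eta)$ for $l\ne0$ and $z\in((1-\delta)z_-,z_-)$ so that the corresponding pixel values are rational multiples of the total count. Choose $\xi_0$ so that the pixels sum to the total count. For large $T$, the chain is then in position 0.

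Now normalize, and split each pixel into copies on the same processor with the same detection probabilities, so that all copies in the image have the same value. Copies of one pixel share a multiplier, so their sum evolves as that pixel did. The initial image is now uniform.

**Update gap $\tau$.** At every time divisible by $\tau$, let each otherwise idle processor also update, with current information. This preserves $|S-1|\le\eta$ and the equality of the burst pixels.

As long as the conditions of the stages hold, all multipliers are bounded independently of $\tau$, and a pixel waits at most $2C/\gamma$ steps between its scheduled stages. It receives at most $2C/\delta+1$ extra updates while waiting. Together they change it by a factor $1+O(\gamma)$, which tends to 1 as $\tau\to\infty$ with $N$ fixed.

For large $\tau$, a waiting $\xi_l$ that starts in $[\eta/2,\eta]$ therefore stays in $[\eta/4,2\eta]$. A waiting ratio $z/z_\pm$ that starts in $[1-\delta,1]$ stays within $2\delta$ of 1. These are the tolerances allowed above. By induction on time the conditions of the stages never fail, and the cycle repeats as before. □

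Let $\gamma^*(N,\tau)$ be the supremum of all $\gamma_0\le1$ with the following property: for every $\gamma<\gamma_0$, iteration (1) satisfies $\ell(\lambda^k)\to\widehat\ell$ for all problems, positive initial images and admissible schedules with $N$ processors and delay $\tau$. Propositions 3.2.2 and 4.2.1 give our main conclusion.

**Corollary 4.2.1** *As $N\to\infty$, uniformly in $\tau\ge1$,*
$$1-o(1)\le\frac{N\tau}{\log N}\,\gamma^*(N,\tau)\le2+o(1).$$
*As $N$ and $\tau$ both tend to infinity, in any manner,*
$$\gamma^*(N,\tau)=(1+o(1))\frac{\log N}{N\tau}.$$

## 4.3 The Clipped Iteration

Clipping removes the dependence on $N$ from (2). It cannot remove the dependence on $\tau$.

**Proposition 4.3.1** *Let $N\ge3$ and $4/(\tau+1)\le\gamma<1$. With or without clipping, there are a problem and a positive initial image for which $\ell(\lambda^k)\not\to\widehat\ell$, although all processors update at all times and synchronize every $\tau+1$ steps.*

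*Proof.* Take one tube and $N$ equal pixels with $p_{b1}=1$, one per processor. The image is optimal exactly when its sum $x$ equals 1. Between synchronizations,
$$x_{t+1}=x_t\Big(1-\gamma+\gamma\min\Big\{U,\frac N{x_t+(N-1)x_0}\Big\}\Big),$$
where $U=\infty$ if there is no clipping. Let $F$ be the map $x_0\mapsto x_{\tau+1}$. Clipping is inactive near the fixed point 1, and linearization gives
$$F'(1)=1-N\big(1-(1-\gamma/N)^{\tau+1}\big)\le1-3(1-e^{-4/3})<-1 .$$
So an orbit of $F$ can converge to 1 only by reaching it exactly.

At each point, $F$ agrees with one of finitely many rational functions, determined by the steps at which clipping occurs. Each of these is at least $(1-\gamma)^{\tau+1}x_0$ for all $x_0>0$, and so is nonconstant. Thus $F$ is finite-to-one, and only countably many initial values ever reach 1. □

# Chapter 5. Conclusions and Future Work

## 5.1 Conclusions

A safe step size for the relaxed EM-ML iteration with bounded delays can be computed from the number of processors and the delay alone. It requires no Lipschitz constant, no assumed lower bound on the projections and no exact fit to the data. For large $N$ and $\tau$, the worst-case threshold is $\log N/(N\tau)$ to leading order. Clipping the multipliers raises it to order $1/\tau$.

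## 5.2 Future Work

The schedules in Proposition 4.2.1 let processors run at very unequal speeds. When all processors update at all times and $N\ge3$, our results place the threshold for the unclipped iteration between the bound in (2) and $4/(\tau+1)$. Its dependence on $N$ in that case remains open.

The experiments in [9] use a different variant, which takes $\gamma=1$, renormalizes at synchronization, and rejects multipliers outside a shrinking interval. Our proofs do not cover that variant.
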